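\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Tight Statistical Query Simulation of Private Select-and-Measure Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many differentially private algorithms see their data only through sums over examples. They select among these sums with the exponential mechanism, report-noisy-max or the sparse vector technique, and they measure them with Laplace or Gaussian noise. Such algorithms can implement every statistical query (SQ) algorithm. We determine how much more they can do. An adaptive algorithm with $n$ examples from a finite domain $\X$, $m$ queries and a constant privacy budget per example can be simulated in total variation by $m^{O(\log n)}\log^2|\X|$ statistical queries of tolerance $n^{-1-o(1)}$. Examples may be reused any number of times, and the noise may be far below the sampling error. Both exponents are optimal, the first up to a constant factor and already for one posterior sample in logistic regression on $m$ features. It follows that learning parities on $d$ bits requires $\log n\cdot\log m=\Omega(d)$, and this trade-off is attained. Since parities are privately learnable in polynomial time, these mechanisms do not capture efficient private learning.
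\end{abstract}

\noindent\textbf{Keywords:} Differential privacy, Statistical queries, Exponential mechanism, Sparse vector technique, Parity learning

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent examples from an unknown distribution $D$ on a measurable space $\X$, and write $D(f)=\int f\,dD$. A statistical query (SQ) algorithm \citep{kearns} never sees the examples. It submits functions $f:\X\to[-1,1]$ one at a time, and for each it receives an arbitrary number within a tolerance $\tau$ of $D(f)$. A differentially private algorithm does see the examples, but often only through sums
\begin{equation}\label{eq:count}
N_\phi=\sum_{i\in I}\phi(X_i),\qquad I\subset\{1,\ldots,n\}.
\end{equation}
It either \emph{measures} one sum with additive noise, or \emph{selects} a large one from a list. We call adaptive compositions of such steps \emph{select-and-measure algorithms}. Examples are private multiplicative weights, implemented with the sparse vector technique \citep{hr,dr}, and MWEM on a workload closed under complements \citep{hlm}.

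These algorithms can answer statistical queries. This paper is about the converse: can they solve, with a moderate number of queries, a problem that is hard for SQ algorithms? The standard test case is parity learning. It is exponentially hard in the SQ model, but it has a polynomial-time private learner \citep{klnrs}.

Replacing $N_\phi$ by $|I|D(\phi)$ does not answer the question. The noise can be of constant size, while the sampling fluctuation of \eqref{eq:count} is of order $\sqrt n$. The algorithm can therefore observe its particular sample and adapt later queries to it. Moreover, one selection step reads many sums for the privacy cost of one, and together these sums may determine the whole sample.

\subsection{Literature Review}

\citet{sulq} showed that noisy sums implement SQ algorithms privately, and \citet{dfhprr} showed that privacy allows the same examples to be reused for this purpose. \citet{klnrs} proved the converse in the local model, where each example is randomized separately, and separated that model from the central one by means of parities.

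The closest lower bounds concern intermediate models. \citet{cu} used a hybrid argument to show that pan-private and robustly shuffle-private algorithms need $\Omega(2^{d/2})$ examples to learn parities agnostically, and $\Omega(\sqrt m)$ examples to select among $m$ candidates. \citet{asi} proved lower bounds for selection by algorithms whose only access to the data is Gaussian noisy aggregation. These results show that selection is expensive in the respective models. They do not apply once selection is a primitive, since the exponential mechanism \citep{mt} learns parities from $O(d)$ examples with $2^d$ queries. Any lower bound in our setting has to trade examples against queries, and we know of no earlier one.

The restriction to sums matters. With arbitrary low-sensitivity functions of the data, Gaussian noise alone performs nearly optimal selection \citep{lm}. Outside privacy, \citet{abbe} showed that gradient descent is limited to SQ when its rounding error exceeds the sampling error, and can simulate every sample-based learner when the rounding error is below the contribution of one example.

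Our proof uses a hybrid argument over examples, as in \citet{cu}. It also uses auxiliary noisy outputs that exist only in the analysis. That device appears in generalization bounds for SGD in \citet{neu}, and with the noise drawn afresh at each step in \citet{xiong}; we use none of their bounds. The passage from distinguishing queries to a simulation by multiplicative weights follows \citet{svw} and \citet{feldman}.

\subsection{Contributions and organization of the paper}

We make three contributions. First, we prove that a select-and-measure algorithm can tell two distributions apart only if one of $m^{O(\log n)}$ bounded test functions does so with margin $n^{-1-o(1)}$. The tests are generated from just one of the two distributions. Second, we derive an SQ simulation of the entire transcript, and we transfer SQ lower bounds to these algorithms. Third, we show that the simulation is tight, and we find the trade-off $\log n\cdot\log m=\Theta(d)$ for parities.

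Section 2 defines the model and states the comparison and simulation theorems. Section 3 gives the lower bounds and the matching algorithm. Section 4 concludes, and Section 5 contains the proofs.

\section{Main Results}

Throughout, $\lg=\log_2$, $|\cdot|$ is the Euclidean norm, and $\Lap(b)$ is the Laplace law with scale $b$. The letters $c,C$ denote positive constants that may change between occurrences and depend only on their subscripts, if any. All maps are assumed measurable.

\subsection{Access Rules}

A \emph{query} is a map $\phi:\X\to\mathbb R^p$, of any finite dimension, with $|\phi(x)|\le1$ for all $x$. A \emph{counting query} is a scalar query with values in $\{0,1\}$.

The algorithm runs for finitely many rounds. In round $t$ it uses its random coins and the earlier outputs to choose a batch $I_t\subset\{1,\ldots,n\}$, a parameter $\eps=\eps_t\in(0,1/2]$, and one of the following mechanisms. Sums are taken over $I_t$, and all noise variables are independent.

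\begin{itemize}
\item[(G)] \emph{Gaussian mechanism.} For a query $\phi$, output $\eps N_\phi+\xi$, where $\xi$ is a standard Gaussian vector.
\item[(L)] \emph{Laplace mechanism.} For a counting query $\phi$, output $N_\phi+Z$ with $Z\sim\Lap(1/\eps)$.
\item[(R)] \emph{Report-noisy-max.} For counting queries $\phi_1,\ldots,\phi_k$ and real numbers $a_1,\ldots,a_k$, output the index $l$ maximizing $N_{\phi_l}-a_l+Z_l$, where $Z_l\sim\Lap(4/\eps)$.
\item[(V)] \emph{Sparse vector.} With the same inputs and $Z_0\sim\Lap(2/\eps)$, output the first $l$ with $N_{\phi_l}-a_l+Z_l\ge Z_0$, or $\bot$ if there is none.
\item[(E)] \emph{Exponential mechanism.} Choose scalar queries $\phi_1,\ldots,\phi_k$, a prior probability $\pi$ on any set of candidates, and for each candidate $\theta$ a power series $P_\theta(u)=\sum_{\nu\in\mathbb N_0^k} a_{\theta,\nu}u^\nu$ with
\begin{equation}\label{eq:score}
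\sum_\nu|a_{\theta,\nu}|\,2^{\nu_1+\cdots+\nu_k}\le\eps .
\end{equation}
Put $g_\theta=P_\theta(\phi_1,\ldots,\phi_k)$, and output $\theta$ with law proportional to $\exp\{\sum_{i\in I_t}g_\theta(X_i)\}\,\pi(d\theta)$.
\end{itemize}

The cost of round $t$ is $\rho_t=\eps_t^2\log(1/\eps_t)$ for (L), and $\rho_t=\eps_t^2$ otherwise. The \emph{transcript} consists of the coins and all outputs, and $P_D$ is its law when the examples come from $D$. We require the following of every possible transcript.

\medskip
\noindent\textbf{Condition 1.} At most $m$ queries are used in total, where $m\ge2$.

\noindent\textbf{Condition 2.} Every example $i$ satisfies $\sum_{t:\,i\in I_t}\rho_t\le\rho$.

\begin{remark}\label{rem:logistic}
The choice $P_j(u)=\eps u_j/2$ in (E) is the usual exponential mechanism over a list of queries. Mechanism (E) also contains tempered posterior sampling \citep{wfs} for $\ell_1$-bounded logistic regression. Indeed, let
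\[
\Lambda(w)=\log2-\log(1+e^{-w})=w/2-\log\cosh(w/2).
\]
Its Taylor coefficients satisfy $\sum_j|\Lambda_j|2^j=1-\log\cos1<2$. Hence $P_\theta(u)=\eps\Lambda(\langle\theta,u\rangle)/2$ obeys \eqref{eq:score} whenever $\|\theta\|_1\le1$.
\end{remark}

\begin{remark}
Condition 2 is met under the usual composition rules \citep{dr}, including parallel composition over disjoint batches. If $\sum_t\eps_t\le1$ for each example, we may take $\rho=1$. If only $\sum_t\eps_t^2\le1$, we may take $\rho=1$ in the absence of (L), and $\rho=2+\log K$ in general, where $K$ bounds the number of rounds.
\end{remark}

\subsection{Comparison of Two Distributions}

Fix $\alpha,\beta\in(0,1]$. With a sufficiently large constant $C_\alpha$, define
\begin{equation}\label{eq:M}
M=e^{C_\alpha(1+\rho)}\,n/\beta .
\end{equation}

\begin{theorem}\label{th:compare}
Under Conditions 1 and 2, for every distribution $D_0$ there is a random family $\mathcal F$ of at most $m^{3\lg M}$ functions $\X\to[-1,1]$ with the following property. The law of $\mathcal F$ depends only on the algorithm, $D_0$, $\alpha$ and $\beta$, and every distribution $D$ satisfies
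\begin{equation}\label{eq:compare}
\TV(P_D,P_{D_0})\le\frac\beta2+2\,\PP\Big(\max_{f\in\mathcal F}|D(f)-D_0(f)|>M^{-1-\alpha}\Big).
\end{equation}
\end{theorem}

The proof is in Section 5.2, and we outline it here. Change the law of one example from $D_0$ to $D$. The effect on the transcript is governed by $D(L)-D_0(L)$, where $L(x)$ is the likelihood ratio for inserting $x$ into the sample. The difficulty is that $L$ depends on the exact sums of the other examples. It may therefore contain information about $D$ that the transcript does not.

We attach to each round a virtual output, which the algorithm never receives. The real and virtual outputs together give an estimate $\psi$ of $L$. This estimate is not accurate, and the virtual outputs contribute a likelihood ratio $L'$ of their own. We show, however, that a suitable norm of the signed measure $\psi\cdot(D-D_0)$ has a concentrated logarithm, and that it controls $D(LL')-D_0(LL')$. Each hybrid step is then small on one event that is determined by the outputs. The probability of that event has to be computed only under $D_0$.

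\subsection{Simulation by Statistical Queries}

\begin{theorem}\label{th:sim}
Let $2\le|\X|<\infty$. Under Conditions 1 and 2, there is an SQ algorithm that makes at most
\[
m^{C\log M}\log^2|\X|\quad\text{queries of tolerance}\quad M^{-1-\alpha}/3
\]
and whose output law is within total variation distance $\beta$ of $P_D$, for every $D$ and every valid oracle.
\end{theorem}

\begin{remark}
Conversely, $Q\ge2$ statistical queries of tolerance $\tau$ can be answered, with probability $0.99$, by applying (G) with $\eps=1/2$ to disjoint batches of size $O(\tau^{-2}\log Q)$. Thus, on $\{0,1\}^d$, select-and-measure algorithms with quasi-polynomial $n,m$ and polylogarithmic $\rho$ solve the same statistical problems as SQ algorithms with quasi-polynomial query count and inverse tolerance.
\end{remark}

\begin{remark}
For constant $\rho$ and $\beta$ the tolerance is of order $n^{-1-\alpha}$, for any fixed $\alpha>0$. The exponent cannot go below one. A single call of (L) distinguishes an event of probability $C/n$ from an event of probability zero, and an oracle of tolerance $2C/n$ can hide this difference from any number of queries.
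\end{remark}

\section{Lower Bounds and Their Tightness}

Many SQ lower bounds come from a large family of nearly uncorrelated distributions \citep{bfjkmr,fgrvx}. The next result transfers such bounds, on an arbitrary domain.

\begin{theorem}\label{th:corr}
Let $D_1,\ldots,D_J$ have densities $1+r_1,\ldots,1+r_J$ with respect to $D_0$. Suppose that $D_0(r_s^2)\le\kappa$ for all $s$, and $|D_0(r_sr_{s'})|\le\gamma$ for $s\ne s'$. Under Conditions 1 and 2, if
\[
\gamma\le\tfrac12M^{-2-2\alpha}\qquad\text{and}\qquad J\ge(2\kappa/\beta)\,m^{9\lg M},
\]
then $J^{-1}\sum_{s=1}^J\TV(P_{D_s},P_{D_0})\le\beta$.
\end{theorem}

\begin{remark}
Fix a law $A$ on $\mathbb R$ that matches the first $j$ moments of $N(0,1)$ and has finite $\chi^2$-divergence $\kappa$ from it. Let $D_0=N(0,I_d)$. Let $D_v$ follow $A$ along a unit vector $v$ and be an independent standard Gaussian on $v^\perp$. \citet{dks} show that $|D_0(r_vr_{v'})|\le\kappa|\langle v,v'\rangle|^{j+1}$. They also show that, for each fixed $a\in(0,1/2)$, there are $2^{\Omega(d^a)}$ unit vectors with pairwise inner products $O(d^{a-1/2})$. By Theorem \ref{th:corr}, detecting the hidden direction with $\rho=O(1)$ and $\log m=d^{o(1)}$ requires $n\ge d^{(j+1)/4-o(1)}$. This application needs the tolerance in Theorem \ref{th:compare} to be independent of $m$.
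\end{remark}

For $s\subset\{1,\ldots,d\}$ let $\chi_s(u)=\prod_{j\in s}u_j$, and let $D_s$ be the law of $(u,\chi_s(u))$ with $u$ uniform on $\{\pm1\}^d$. An algorithm \emph{learns parities} if it computes from its transcript a $\{\pm1\}$-valued classifier with expected error at most $1/3$ under every $D_s$.

\begin{theorem}\label{th:parity}
Let $d\ge6$.
\begin{itemize}
\item[(a)] Under Conditions 1 and 2, every algorithm that learns parities satisfies
\[
(1+\rho+\log n)\log m\ge c\,d .
\]
\item[(b)] For every even $k$ with $2\le k\le d/(2\lg d)$, parities can be learned by one call of (E) with logistic scores, with $\rho=1/4$, $n\le C\,100^kd$ and $m\le k\,2^{\lceil d/k\rceil}$.
\end{itemize}
\end{theorem}

\begin{remark}
By (a), a constant budget forces $\max(n,m)\ge2^{c\sqrt d}$, and polynomial $n$ and $m$ force $\rho=\Omega(d/\log d)$. For $k\ge\lg d$, part (b) has $\log n=O(k)$ and $\log m=O(d/k)$, so (a) is tight throughout this range. In particular, at constant budget the least possible value of $\max(n,m)$ is $2^{\Theta(\sqrt d)}$.

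An SQ algorithm of tolerance $\tau$ needs $\Omega(\tau^22^d)$ queries to learn parities \citep{kearns,bfjkmr}. For the algorithms in (b) with $k\ge\lg d$ and for $\tau=n^{-O(1)}$, this is $m^{\Omega(\log n)}$. Hence the number of queries in Theorem \ref{th:sim} is optimal up to the constant in the exponent.
\end{remark}

\section{Conclusions}

Select-and-measure algorithms exceed the SQ model by at most a quasi-polynomial number of queries, and the bound $m^{\Theta(\log n)}$ is exact for the class as a whole. A private learner for parities that has constant budget and polynomial size must therefore use some other form of access to its data, such as the elimination step of \citet{klnrs}.

Three questions remain. Our simulator has bounded query complexity but is not computationally efficient. Condition 2 gives no credit for privacy amplification by secret subsampling. Finally, the matching algorithm uses many more candidates than queries, and we do not know whether polynomially many statistical queries suffice when all candidates are listed explicitly. The lower bounds of Section 3 hold in either case.

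\section{Technical Details}

\subsection{Lemmas}

Fix a finite list of queries. A \emph{monomial} of degree $j$ is a tensor product $\Phi=\phi_1\otimes\cdots\otimes\phi_j$ of queries from the list, with repetition allowed. The monomial of degree zero is $1$. Note that $|\Phi(x)|\le1$. For a function $f$ and a finite signed measure $v$, define
\[
[f]=\inf\Big\{\sum_\Phi2^{\deg\Phi}|a_\Phi|:\ f=\sum_\Phi\langle a_\Phi,\Phi\rangle\Big\},
\qquad
\|v\|=\sup_\Phi2^{-\deg\Phi}|v(\Phi)| .
\]
For a random signed measure $V$, put $\|V\|_2=\sup_\Phi2^{-\deg\Phi}(\E|V(\Phi)|^2)^{1/2}$. We write $f\cdot v$ for the measure with density $f$ with respect to $v$. Enlarging the list can only decrease $[f]$.

\begin{lemma}\label{lem:norm}
We have $\sup|f|\le[f]$, $[fg]\le[f][g]$ and $[e^f]\le e^{[f]}$. If $[f-1]\le a<1$, then $[1/f]\le1/(1-a)$. For deterministic $f$,
\[
\|f\cdot v\|\le[f]\,\|v\|\qquad\text{and}\qquad\|f\cdot V\|_2\le[f]\,\|V\|_2 .
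\]
\end{lemma}

\begin{proof}
The first two claims follow from $|\Phi|\le1$ and $\langle a,\Phi\rangle\langle b,\Psi\rangle=\langle a\otimes b,\Phi\otimes\Psi\rangle$. Adding or integrating coefficients shows that $[\cdot]$ satisfies the triangle inequality for series and for mixtures. The exponential and geometric series then give the next two claims. The last two follow from $|v(\langle a,\Psi\rangle\Phi)|\le|a|\,|v(\Psi\otimes\Phi)|$ and the triangle inequality.
\end{proof}

We next remove (L) from the model. A \emph{unit call} outputs $N_\phi+\Lap(1)$ for a counting query $\phi$, and we assign it the parameter $1$.

\begin{lemma}\label{lem:laplace}
Using additional data-independent randomness, each call of (L) can be implemented exactly by a unit call or by a call of (G) with parameter at most $1$, on the same query. The parameter $\tilde\eps_t$ of round $t$ in the resulting algorithm satisfies $\E(\tilde\eps_t^2\mid\text{data and earlier transcript})\le C\rho_t$.
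\end{lemma}

\begin{proof}
We use the following identity of characteristic functions, which also underlies the gradual release method of \citet{khp}:
\[
\frac1{1+u^2/\eps^2}=\frac1{1+u^2}\Big(\eps^2+\frac{1-\eps^2}{1+u^2/\eps^2}\Big).
\]
It shows that $\Lap(1/\eps)$ is the law of $Z+\sqrt U\xi$ for independent $Z\sim\Lap(1)$, $\xi\sim N(0,1)$ and $U$, where $U=0$ with probability $\eps^2$ and otherwise $U$ is exponential with mean $2/\eps^2$.

Draw $U$. If $U<1$, make a unit call and add $\sqrt U\xi$. Otherwise call (G) with parameter $U^{-1/2}$, multiply by $\sqrt U$ and add $Z$. Since $\eps\le1/2$,
\[
\E\tilde\eps^2\le\frac{3\eps^2}2+\frac{\eps^2}2\int_1^\infty e^{-u\eps^2/2}\frac{du}u\le C\eps^2\log(1/\eps).\qedhere
\]
\end{proof}

From now on we work with the rewritten algorithm, include the additional randomness in its transcript, and write $\eps_t$ for $\tilde\eps_t$. The costs $\rho_t$ keep their original values.

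The next lemma treats (R) and (V). Put $\lambda=\eps/4\le1/8$, and let $F$ be the distribution function of $\Lap(1/\lambda)$. For a finite multiset $T$ of examples, let $u_l=z+a_l-N_{\phi_l}(T)$ and
\begin{equation}\label{eq:integral}
W(T)=\int w(z)\prod_lA_l(u_l)\,dz .
\end{equation}
We call $W$ a \emph{threshold integral} if it is finite, $\log w$ is $2\lambda$-Lipschitz, every $\log A_l$ is $\lambda$-Lipschitz, and $A_l=F$ for all but at most two exceptional indices. Let $\E_z$ denote expectation under the normalized integrand, and define
\[
\delta_l(z)=\frac{A_l(u_l-1)}{A_l(u_l)}-1,\qquad H=\sum_l|\delta_l|,\qquad c_l=\E_z\delta_l .
\]
We write $T+x$ for $T$ with $x$ inserted.

\begin{lemma}\label{lem:threshold}
Every threshold integral satisfies $\E_ze^{H/\eps}\le e^5$ and $\sum_l|c_l|\le5\eps$. Moreover, $R(x)=W(T+x)/W(T)$ satisfies
\[
[R-1]\le2e^5\eps\qquad\text{and}\qquad\Big[R-1-\sum_lc_l\phi_l\Big]\le4e^5\eps^2 .
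\]
\end{lemma}

\begin{proof}
The function $r=F'/F$ equals $\lambda$ for $u\le0$ and $\lambda/(2e^{\lambda u}-1)$ for $u\ge0$. It is nonincreasing, and $(\log r)'\ge-2\lambda$. For a nonexceptional index we therefore have $|\delta_l|\le\int_{u_l-1}^{u_l}r\le r(u_l-1)$, and
\[
\log\frac{F(u_l+1/\lambda)}{F(u_l)}\ge r(u_l-1)\,e^{-2\lambda}\,\frac{1-e^{-2}}{2\lambda}\ge\frac{r(u_l-1)}{4\lambda}\ge\frac{|\delta_l|}\eps .
\]
An exceptional index has $|\delta_l|\le e^\lambda-1\le\eps/2$. Hence
\[
\E_ze^{H/\eps}\le e\,\E_z\prod_{l\text{ nonexceptional}}\frac{F(u_l+1/\lambda)}{F(u_l)}\le e^5 .
\]
The last step shifts $z$ by $1/\lambda$, as in the usual privacy proof for (V). The shift changes $w$ by a factor of at most $e^2$, and each exceptional factor by at most $e$. Jensen's inequality now gives $\sum_l|c_l|\le\E_zH\le5\eps$.

Since the queries take values in $\{0,1\}$, we have $R=\E_z\prod_l(1+\delta_l\phi_l)$. The terms of degree at least $j$ have total norm at most
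\[
\E_z\sum_{i\ge j}\frac{(2H)^i}{i!}\le(2\eps)^j\,\E_ze^{H/\eps},
\]
because $2\eps\le1$. Take $j=1$ and $j=2$.
\end{proof}

We now construct the virtual outputs. Fix the description of a round. Let $p(y\mid T)$ be the density of its output when the batch consists of the examples $T$. We will specify a virtual output $y'$ with density $p'(y'\mid y,T)$, and a function $h=h_{y,y'}$ on $\X$ that depends on the data only through $(y,y')$. In every case the supports of $p$ and $p'$ do not depend on $T$. Define
\[
\ell(x)=\frac{p(y\mid T+x)}{p(y\mid T)},\qquad\ell'(x)=\frac{p'(y'\mid y,T+x)}{p'(y'\mid y,T)} .
\]
With expectations taken under $T$, we have $\E_y\ell(x)=1$ and $\E_{y'}\ell'(x)=1$.

For (G), write $y=\eps N_\phi+\xi$, let $y'=\eps N_\phi+\xi'$ be an independent repetition, and put $h=\eps\langle y-y',\phi\rangle-\eps^2|\phi|^2$. Then
\begin{equation}\label{eq:gauss}
\ell=e^{\eps\langle\xi,\phi\rangle-\eps^2|\phi|^2/2}=\E_{y'}e^h,\qquad
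\ell'=e^{\eps\langle\xi',\phi\rangle-\eps^2|\phi|^2/2}.
\end{equation}

\begin{lemma}\label{lem:virtual}
For (E), (R), (V) and unit calls, $y'$ and $h$ can be chosen so that, for all $T$, $y$ and $y'$,
\begin{equation}\label{eq:regular}
[h]\le\min(C\eps,1/2),\qquad[\ell'-1]\le C\eps,\qquad[\ell-1-\E_{y'}h]\le C\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
For (V), $p(j\mid T)$ is a threshold integral. Here $w$ is the density of $Z_0$, $A_l=F$ for $l<j$, and $A_j=1-F$. For the output $\bot$, all $k$ factors equal $F$. For (R), $p(j\mid T)$ is a threshold integral with $w=1$, $A_j=F'$ and $A_l=F$ for $l\ne j$. For (E),
\begin{equation}\label{eq:em}
\ell=e^{g_y}\big/\E_\theta e^{g_\theta},
\end{equation}
where $\theta$ follows the output law under $T$. Set $\eps_0=e^{-5}/4$.

\emph{Case 1: $\eps>\eps_0$.} Take $y'$ constant and $h=0$. It suffices to check that $[\ell]\le C$. For (R) and (V) this is Lemma \ref{lem:threshold}. For (E), \eqref{eq:score} gives $[g_\theta]\le1/2$, so $[\ell]\le e^{1/2}/(2-e^{1/2})$. For a unit call, $\ell=1+a\phi$ with $|a|\le e-1$.

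\emph{Case 2: (E) with $\eps\le\eps_0$.} Let $y'$ be an independent repetition, and put $h=g_y-g_{y'}$. Then $[h]\le2\eps$. Expanding \eqref{eq:em} by the exponential and geometric series gives $[\ell-1-g_y+\E_\theta g_\theta]\le C\eps^2$, which is the third bound. The same expansion with $y'$ in place of $y$ gives the second.

\emph{Case 3: (V) or (R) with $\eps\le\eps_0$.} Apply Lemma \ref{lem:threshold} to $W=p(y\mid\cdot)$. Let $\mathcal I$ be the set of all indices in this integral for (V), and the set of indices other than $y$ for (R). For $l\in\mathcal I$, the coefficient $c_l$ is negative if $l\ne y$ and positive if $l=y$. In both cases $|c_l|=W_l(T)/W(T)$, where $W_l$ is obtained by replacing $A_l(u)$ by $F(u)-F(u-1)$. The logarithm of the new factor is $\lambda$-Lipschitz, so $W_l$ is again a threshold integral.

Let $y'=l\in\mathcal I$ with probability $p_l=|c_l|/(10\eps)$, and let $y'=0$ with the remaining probability $p_0\ge1/2$. For $y'=l$ the ratio $\ell'$ equals
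\[
\ell'_l(x)=\frac{W_l(T+x)}{W_l(T)}\cdot\frac1{\ell(x)} .
\]
Lemma \ref{lem:threshold} and $2e^5\eps\le1/2$ give $[\ell'_l-1]\le C\eps$. For $y'=0$ we have $\ell'_0-1=-\sum_lp_l(\ell'_l-1)/p_0$, so the same bound holds.

Put $h=0$ when $y'=0$. For (V) and $y'=l$, put $h=10\eps\,\mathrm{sign}(c_l)\phi_l$. The sign is determined by $(y,l)$, and $\E_{y'}h=\sum_lc_l\phi_l$, so Lemma \ref{lem:threshold} gives the third bound.

For (R) and $y'=l$, put $h=10\eps(\phi_y-\phi_l)$. Then $\sum_lc_l\phi_l-\E_{y'}h=(\sum_lc_l)\phi_y$, with sums over all $k$ indices. Adding one to every count does not change the output law, so $\E_z\prod_l(1+\delta_l)=1$. It follows that $|\sum_lc_l|\le\E_z(e^H-1-H)\le e^5\eps^2$, which gives the third bound. In both cases $[h]\le40\eps\le1/2$.
\end{proof}

The \emph{extended transcript} consists of the transcript $Y$ and the virtual outputs $Y'=(y'_t)$. The algorithm does not receive $Y'$. Hence the $y'_t$ are independent given the data and $Y$. For each $i$, define
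\[
\psi_i=\prod_{t:\,i\in I_t}e^{h_t},\qquad\sigma_i=\sum_{t:\,i\in I_t}\eps_t^2 .
\]
Both are functions of the extended transcript. Below, all norms refer to the list of queries used in $Y$. The \emph{run without $i$} is the run in which $X_i$ is omitted from every sum.

\begin{lemma}\label{lem:key}
In the run without $i$, condition on the data and on $Y$. Let $L=\prod_t\ell_t$ and $L'=\prod_t\ell'_t$, with products over the rounds with $i\in I_t$. For every finite signed measure $\Delta$ and every $\tau>0$,
\[
\E_{Y'}\Big[\mathbf 1\{\|\psi_i\cdot\Delta\|\le\tau\}\,|\Delta(LL')|\Big]\le\tau e^{C\sigma_i}.
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_i$, $\sigma=\sigma_i$ and $a=\|L\cdot\Delta\|$.

\emph{Step 1: an upper bound on $\Delta(LL')$.} Let $V$ be a random signed measure independent of $y'_t$. We claim that
\begin{equation}\label{eq:onestep}
\|\ell'_t\cdot V\|_2^2\le e^{C\eps_t^2}\|V\|_2^2 .
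\end{equation}
In a non-Gaussian round, $\E\ell'_t=1$ gives
\[
\E|V(\ell'_t\Phi)|^2=\E|V(\Phi)|^2+\E|V((\ell'_t-1)\Phi)|^2 ,
\]
and \eqref{eq:onestep} follows from Lemma \ref{lem:norm} and \eqref{eq:regular}. In a Gaussian round with query $\phi$, \eqref{eq:gauss} gives $\E\,\ell'_t(x)\ell'_t(x')=\exp\{\eps_t^2\langle\phi(x),\phi(x')\rangle\}$. Therefore
\[
\E|V(\ell'_t\Phi)|^2=\sum_{j\ge0}\frac{\eps_t^{2j}}{j!}\,\E|V(\phi^{\otimes j}\otimes\Phi)|^2\le e^{4\eps_t^2}\,4^{\deg\Phi}\|V\|_2^2 .
\]
Iterating \eqref{eq:onestep} from $V=L\cdot\Delta$ and taking $\Phi=1$, we obtain
\begin{equation}\label{eq:upper}
\big(\E|\Delta(LL')|^2\big)^{1/2}\le e^{C\sigma}a .
\end{equation}
This proves the lemma if $a=0$, so assume that $a>0$.

\emph{Step 2: a lower bound on the mean of $\|\psi\cdot\Delta\|$.} Put $b_t=\ell_t/\E_{y'}e^{h_t}$. In a Gaussian round $b_t=1$. In any other round, \eqref{eq:regular} gives $[\E_{y'}e^{h_t}-1]\le e^{1/2}-1<2/3$ and $[\ell_t-\E_{y'}e^{h_t}]\le C\eps_t^2$. Thus $[b_t]\le1+C\eps_t^2$. By independence, $L=(\prod_tb_t)\,\E\psi$. Convexity of $\|\cdot\|$ now yields
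\begin{equation}\label{eq:mean}
a\le e^{C\sigma}\|(\E\psi)\cdot\Delta\|\le e^{C\sigma}\,\E\|\psi\cdot\Delta\| .
\end{equation}

\emph{Step 3: concentration.} Changing one virtual output multiplies $\psi$ by $e^{\tilde h_t-h_t}$, where $\tilde h_t$ is the new function. In a non-Gaussian round $[\tilde h_t-h_t]\le C\eps_t$. In a Gaussian round $[\tilde h_t-h_t]\le2\eps_t|\tilde\xi'_t-\xi'_t|$. By Lemma \ref{lem:norm} and \eqref{eq:mean}, the variable $\Gamma=\log\|\psi\cdot\Delta\|$ is therefore finite. It changes by at most $C\eps_t$ with each non-Gaussian $y'_t$, and it is $2\eps_t$-Lipschitz in each Gaussian $\xi'_t$.

The increments of the Doob martingale of $\Gamma$ inherit these properties. A centered variable $X$ satisfies $\E e^{sX}\le e^{s^2b^2/8}$ if its range has length $b$, and $\E e^{sX}\le e^{s^2b^2/2}$ if it is a $b$-Lipschitz function of a standard Gaussian vector \citep[Lemma 2.2 and Theorem 5.5]{blm}. Hence $\E e^{s(\Gamma-\E\Gamma)}\le e^{Cs^2\sigma}$ for all real $s$. Using $s=-2$, then $s=1$, and then \eqref{eq:mean}, we get
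\[
\PP(e^\Gamma\le\tau)^{1/2}\le\tau\big(\E e^{-2\Gamma}\big)^{1/2}\le\tau e^{C\sigma-\E\Gamma}\le\frac{\tau e^{C\sigma}}{\E e^\Gamma}\le\frac{\tau e^{C\sigma}}a .
\]
The lemma follows from this bound, \eqref{eq:upper} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:moments}
For any fixed data, in the full run or in a run without one example, and for every $k\ge1$, $i$ and $x$,
\[
\E e^{k\sigma_i}\le e^{C_k\rho}\qquad\text{and}\qquad\E\,\psi_i(x)^k\le e^{C_k\rho}.
\]
\end{lemma}

\begin{proof}
Since $\eps_t\le1$, we have $e^{k\eps_t^2}\le1+C_k\eps_t^2$. In a Gaussian round,
\[
\E_{y,y'}e^{kh_t(x)}=e^{(k^2-k)\eps_t^2|\phi(x)|^2}\le1+C_k\eps_t^2 .
\]
In any other round, $\E_y\ell_t(x)=1$ and \eqref{eq:regular} give $|\E_{y,y'}h_t(x)|\le C\eps_t^2$ and $|h_t(x)|\le C\eps_t$. Taylor's formula then gives the same bound.

By Lemma \ref{lem:laplace}, the factors $e^{k\eps_t^2}$ and $e^{kh_t(x)}$ each have conditional mean at most $e^{C_k\rho_t}$ given the earlier extended transcript. That transcript determines $I_t$ and $\rho_t$. After division of each factor by $e^{C_k\rho_t}$, the products over rounds with $i\in I_t$ are thus supermartingales. Condition 2 completes the proof.
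\end{proof}

\subsection{Proof of Theorem \ref{th:compare}}

\begin{proof}
Put $\Delta=D-D_0$ and $\tau=1/M$. Let $G$ be the event that $\|\psi_i\cdot\Delta\|\le\tau$ for all $i$. It is determined by the extended transcript.

\emph{Part 1: the hybrid argument.} Let $\PP_i$ be the law of the extended transcript when the first $i$ examples come from $D$ and the others from $D_0$. Let $\E_{-i}$ refer to the corresponding run without $i$, which is the same for $\PP_{i-1}$ and $\PP_i$.

Given the data, the density of the extended transcript factors over rounds. Inserting $X_i=x$ therefore multiplies it by $L(x)L'(x)$. For any event $E$ determined by the transcript, Lemmas \ref{lem:key} and \ref{lem:moments} give
\[
|\PP_i(E\cap G)-\PP_{i-1}(E\cap G)|=\big|\E_{-i}[\mathbf 1_{E\cap G}\,\Delta(LL')]\big|\le\tau\,\E_{-i}e^{C\sigma_i}\le\tau e^{C\rho}.
\]
Summing over $i$ gives $\PP_0(E)\le\PP_n(E)+\PP_0(G^c)+n\tau e^{C\rho}$. Hence
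\begin{equation}\label{eq:hybrid}
\TV(P_D,P_{D_0})\le\PP_0(G^c)+ne^{C\rho}/M .
\end{equation}

\emph{Part 2: bounded scalar tests.} Generate an extended transcript under $\PP_0$. For each monomial $\Phi$ of degree at most $2\lg M$, draw an independent standard Gaussian vector $\zeta_\Phi$ of the same dimension. Put $B=M^\alpha/4$, and define
\[
g_{i,\Phi}=\psi_i\langle\zeta_\Phi,\Phi\rangle,\qquad f_{i,\Phi}=\max\{-1,\min\{1,g_{i,\Phi}/B\}\}.
\]
Let $\mathcal F$ consist of all the $f_{i,\Phi}$. Its law does not involve $D$. Since $M\ge2n$ and $m\ge2$, its size is at most $2n\,m^{2\lg M}\le m^{3\lg M}$. Let $q$ denote the probability in \eqref{eq:compare}.

Let $E_1$ be the event that $G$ fails and $(D+D_0)(\psi_i)\le M$ for all $i$. By Lemma \ref{lem:moments} and Markov's inequality,
\begin{equation}\label{eq:E1}
\PP_0(G^c)\le\PP_0(E_1)+2ne^{C\rho}/M .
\end{equation}
On $E_1$, choose the first pair $(i,\Phi)$, in a fixed enumeration, with $|\Delta(\psi_i\Phi)|>2^{\deg\Phi}\tau$. The left side is at most $M$, so $\deg\Phi\le2\lg M$. Let $g$ and $f$ be the two functions attached to this pair.

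Given the extended transcript, $\Delta(g)$ is a centered Gaussian variable with standard deviation above $\tau$. Thus $|\Delta(g)|>\tau/2$ with conditional probability at least $1/2$. To bound the truncation error, take $k=1+\lceil2/\alpha\rceil$, so that $B^{1-k}\le4^{k-1}M^{-2}$. We have $|g-Bf|\le|g|^kB^{1-k}$. Bounding the chosen $\psi_i^k$ by $\sum_j\psi_j^k$ and using Lemma \ref{lem:moments}, we find
\[
\PP\big(E_1,\ |\Delta(g-Bf)|>\tau/4\big)\le\frac4\tau\,B^{1-k}\,n\,e^{C_k(1+\rho)}\le\frac{ne^{C_k(1+\rho)}}M .
\]
If $|\Delta(g)|>\tau/2$ and $|\Delta(g-Bf)|\le\tau/4$, then $|\Delta(f)|>\tau/(4B)=M^{-1-\alpha}$. Consequently $\PP_0(E_1)/2\le q+ne^{C_k(1+\rho)}/M$. Together with \eqref{eq:hybrid} and \eqref{eq:E1}, this gives
\[
\TV(P_D,P_{D_0})\le2q+ne^{C_k(1+\rho)}/M .
\]
The constant $C_k$ depends only on $\alpha$. The last term is at most $\beta/2$ once $C_\alpha\ge C_k+1$ in \eqref{eq:M}.
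\end{proof}

\subsection{Proof of Theorem \ref{th:sim}}

\begin{proof}
Put $\tau=M^{-1-\alpha}/3$, $K=1+2\tau^{-2}\log|\X|$ and $s=\lceil(8/\beta)\log(4K/\beta)\rceil$. The simulator keeps a distribution $D_0$, initially uniform, and works in phases. In each phase it draws $s$ independent copies of the family $\mathcal F$ for $D_0$, and submits all their members with tolerance $\tau$.

If some answer differs from $D_0(f)$ by more than $2\tau$, the simulator knows a sign for which $g=\pm f$ satisfies $D(g)-D_0(g)>\tau$. It replaces $D_0$ by the distribution proportional to $e^{\tau g}\cdot D_0$ and starts a new phase. Otherwise it stops, runs the original algorithm on $n$ fresh examples from $D_0$, and outputs the transcript.

By Hoeffding's lemma, an update changes $\mathrm{KL}(D\|D_0)$ by
\[
\log D_0(e^{\tau g})-\tau D(g)\le\tau D_0(g)+\tau^2/2-\tau D(g)\le-\tau^2/2 .
\]
The divergence is nonnegative and initially at most $\log|\X|$, so there are at most $K$ phases. The number of queries is at most $Ks\,m^{3\lg M}\le m^{C\log M}\log^2|\X|$.

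Call $D_0$ \emph{bad} if the probability in \eqref{eq:compare} exceeds $\beta/8$. A function with $|D(f)-D_0(f)|>3\tau$ forces an update under every valid answer. Given the past, a phase with bad $D_0$ therefore stops with probability at most $e^{-s\beta/8}\le\beta/(4K)$. So the final $D_0$ is bad with probability at most $\beta/4$. If it is not bad, Theorem \ref{th:compare} gives $\TV(P_D,P_{D_0})\le3\beta/4$. The total error is at most $\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:corr}}

\begin{proof}
We use the standard counting argument of \citet{fgrvx}. Put $\tau=M^{-1-\alpha}$ and fix $f:\X\to[-1,1]$. Suppose that exactly $j\ge1$ indices satisfy $|D_0(fr_s)|>\tau$. Summing over these indices with suitable signs and applying the Cauchy--Schwarz inequality gives
\[
j^2\tau^2\le D_0\Big(\big(\textstyle\sum_s\pm r_s\big)^2\Big)\le j\kappa+j^2\gamma .
\]
Hence $j\le2\kappa/\tau^2\le2\kappa M^4$. The law of $\mathcal F$ does not depend on $s$, so averaging \eqref{eq:compare} yields
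\[
\frac1J\sum_s\TV(P_{D_s},P_{D_0})\le\frac\beta2+\frac{4\kappa M^4m^{3\lg M}}J\le\frac\beta2+\frac{\kappa\,m^{9\lg M}}J\le\beta .
\]
Here we used $4M^4\le M^6\le m^{6\lg M}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:parity}}

\begin{proof}
\emph{Part (a).} Let $D_0$ be uniform on pairs $(u,z)\in\{\pm1\}^d\times\{\pm1\}$. Then $r_s=z\chi_s(u)$, so $\kappa=1$, $\gamma=0$ and $J=2^d$. Under $P_{D_s}$, the classifier has expected correlation at least $1/3$ with $\chi_s$. Under $P_{D_0}$, Parseval's identity bounds the average of these correlations over $s$ by $2^{-d/2}\le1/8$. The average total variation distance is therefore at least $(1/3-1/8)/2>1/10$.

Theorem \ref{th:corr} with $\alpha=1$ and $\beta=1/10$ now forces $2^d<20\,m^{9\lg M}$. Since $\lg M\le C(1+\rho+\log n)$, part (a) follows.

\emph{Part (b).} We encode a parity in a single neuron, in the manner of hardness reductions such as that of \citet{gkkt}. For $v$ uniform on $\{\pm1\}^k$, let $\bar v=k^{-1}\sum_lv_l$ and
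\[
a=\E\Big[\Lambda(\bar v)\prod_lv_l\Big],
\]
with $\Lambda$ as in Remark \ref{rem:logistic}. We first bound $|a|$ from below. The product formula for $\cosh$ and the identity $\log(1+w^2/b^2)=2\int_0^\infty(1-\cos wt)e^{-bt}\,dt/t$ give
\[
\Lambda(w)=\frac w2+2\sum_{j\ge1\text{ odd}}\int_0^\infty(\cos wt-1)\,e^{-\pi jt}\,\frac{dt}t .
\]
Put $\varsigma=(-1)^{k/2}$. Since $k$ is even, $\E[\cos(t\bar v)\prod_lv_l]=\varsigma\sin^k(t/k)$, and the constant and linear terms contribute nothing. All remaining contributions to $\varsigma a$ are nonnegative. Keeping only $j=1$ and $t\in[k/3,k/3+1]$, and using $e^{-\pi/3}\sin(1/3)>1/9$, we get
\begin{equation}\label{eq:coef}
\varsigma a\ge2e^{-\pi}\,9^{-k}/k\ge c\,10^{-k}.
\end{equation}

Split the coordinates into $k$ blocks of size $\lfloor d/k\rfloor$ or $\lceil d/k\rceil$. Draw a uniform $s_0\subset\{1,\ldots,d\}$, and let $s'=s\triangle s_0$. The assumption on $k$ implies $d\ge16$. Hence $s'$ meets every block except with probability at most $k2^{-\lfloor d/k\rfloor}\le2k/d^2\le1/64$. Assume that it does.

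The queries are $\varsigma z\chi_{s_0}(u)\chi_A(u)$ for nonempty subsets $A$ of the first block, and $\chi_A(u)$ for nonempty subsets $A$ of each other block. There are at most $k2^{\lceil d/k\rceil}$ of them. A candidate $\theta=(A_1,\ldots,A_k)$ picks one query $v_l$ from each block. Use the uniform prior on candidates and the score $g_\theta=\Lambda(\bar v)/4$. By Remark \ref{rem:logistic}, this is a call of (E) with $\eps=1/2$.

Under $D_s$, a nonempty product of the $v_l$ is constant only if it contains all $k$ factors and $\bigcup_lA_l=s'$. Every other nonempty product has mean zero. Thus $(v_1,\ldots,v_k)$ is uniform for each wrong candidate, and it has density $1+\varsigma\prod_lv_l$ for the correct one. The mean of $\Lambda(\bar v)$ is therefore larger by $|a|$ for the correct candidate.

Take $n=\lceil C\,100^kd\rceil$. There are at most $2^d$ candidates, and $|\Lambda|\le1$ on $[-1,1]$. By \eqref{eq:coef} and Hoeffding's inequality, all empirical means of $\Lambda(\bar v)$ are within $|a|/4$ of their expectations with probability at least $0.95$. In that case the total score of the correct candidate exceeds every other by at least $n|a|/8$. It is then selected with probability at least $1-2^de^{-n|a|/8}\ge0.95$. The output $s_0\triangle\bigcup_lA_l$ thus equals $s$ with probability above $2/3$, which proves (b).
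\end{proof}

\end{document}
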